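# From Heavy Tails to Test Loss: Reading Generalization from the Spectrum of a Weight Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed (HT) weight spectra are used to rank neural networks without access to data, but it is not known what a spectrum records about test performance. We answer this question for one trained layer of a nonlinear network whose width, input dimension and sample size grow proportionally. The empirical spectral density (ESD) of the update $W-W_0$ is the free multiplicative convolution of a label-free baseline with an explicit transform of the *distribution of the test loss*. The transform is invertible and the teacher is arbitrary, so the spectrum gives a consistent estimator of this whole distribution, even at zero training loss. For the logistic loss and Gaussian inputs, the heaviness of the ESD is inversely proportional, up to constants, to the test margin error. A heavy spectrum is then both necessary and sufficient for confident generalization. For the squared loss, the ESD has a power-law tail exactly when the test loss has one. These results hold in a regime where the network is asymptotically linear in the update. For one large, feature-learning step, we also recover the alignment with the teacher from the singular values of $W$ alone.

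## 1 Introduction

The shape of the ESD of trained weights predicts the quality of many large neural networks (NNs) (Martin & Mahoney, 2021; Martin et al., 2021). Kothapalli et al. (2025) reproduced this correlation in a two-layer network trained without gradient noise. In their experiments a spike appears, the bulk deforms, and for a range of learning rates the test loss falls. They left open how the spectrum and the test loss are related, and in particular whether heavy tails are needed for generalization.

**From correlation to an identity.** A spectrum is computed from weights, whereas the test loss depends on an unknown teacher. If the network interpolates, even its training residuals are all zero. We nevertheless show the following for the architecture of Kothapalli et al. (2025), and for a wider class of networks:

> *The ESD of the weight update is an invertible transform of the distribution of the test loss.*

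**Intuition.** The update is close to a sum $\sum_k\alpha_k\delta_kx_k^\top$ over training examples, where $\delta_k$ is the back-propagated signal. The mean of $\delta_k$ produces the spike. The fluctuations of $\delta_k$ are nearly orthogonal across examples, so each example adds its own rank-one term, of size $|\alpha_k|$, to the bulk. The coefficient $\alpha_k$ is large when the network would have predicted example $k$ badly had that example been left out. Leave-one-out predictions are distributed like test predictions. The bulk is therefore a histogram of test losses, blurred by a random matrix in a way that can be undone.

Our main contributions are as follows:

- We prove a factorization of the ESD and derive from it a consistent estimator of the test loss distribution (Theorem 4.1). The estimator uses no labels and no training examples. The test mean squared error has a closed form (Corollary 4.2).
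- After one large gradient step, we express the alignment with the teacher through the singular values of the weights themselves (Theorem 4.3).
- We show that the tail of the ESD counts hard examples (Proposition 5.1). This determines when the update has a power-law tail (Corollary 5.2), and when heaviness is equivalent to generalization (Theorem 5.3).

## 2 Related Work

**The heavy-tailed phenomenon.** Hodgkinson et al. (2025) propose random matrix models for HT spectra, and Liu (2026) studies their onset under Adam. Two works are closest to our question. Defilippis et al. (2025) decompose the risk of empirical risk minimizers in quadratic and diagonal networks in terms of a bulk, outliers and the teacher's spectrum. Their teacher has the student's architecture. Wilson et al. (2026) derive a marginal likelihood from the last-layer spectrum and find empirically that it tracks test performance. To our knowledge, no earlier result recovers the test loss distribution from a weight spectrum for an unrestricted teacher.

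**Training at linear width.** Wang et al. (2023) prove that gradient descent (`GD`) with moderate steps leaves the ESD of $W$ unchanged when $h/d$ is large. This is why we study the update. For large steps, Ba et al. (2022) identify the spike, Dandi et al. (2024) describe the bulk covariance after one step, and Moniri & Hassani (2026) describe the outliers after two. Theorem 4.3 builds on the spike-plus-remainder decomposition of Ba et al. (2022). Our reduction of the tangent kernel to a linear kernel plus a ridge adapts El Karoui (2010) and Montanari & Zhong (2022).

**Leave-one-out methods.** The link between dual coefficients and leave-one-out errors is classical (Jaakkola & Haussler, 1999). Its high-dimensional form (El Karoui, 2018; Rahnama Rad & Maleki, 2020) yields estimators of the test error distribution from the *training data* (Patil et al., 2022). Lemma A.3 follows El Karoui's argument. Loo et al. (2024) reconstruct training data from the full update at infinite width. Our additional step is that, at linear width, the singular values alone reveal the distribution of the dual coefficients, although these depend on the data. We prove this for all coefficient vectors at once, using concentration of the ESD at speed $d^2$ (Guionnet & Zeitouni, 2000). The input model follows Louart & Couillet (2018).

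## 3 Preliminaries and Setup

**Notation.** We take $d\to\infty$ with $n/d\to\psi$ and $h/d\to\phi$, where $\psi,\phi\in(0,\infty)$. Constants $c,C>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean and operator norms, $s_1\ge s_2\ge\cdots$ for singular values, and $d_L$ for the Lévy distance.

For a law $P$ on $[0,\infty)$, let $\pi_\psi[P]$ be the limiting ESD of $\frac1n\sum_k\zeta_kg_kg_k^\top$. Here the $g_k\sim\mathcal N(0,I_d)$ are independent and the empirical law of the $\zeta_k$ tends to $P$ (Marchenko & Pastur, 1967). The symbol $\boxtimes$ denotes free multiplicative convolution.

**Dataset.** The training set consists of $n$ independent copies $(x_k,y_k)$ of $(x,y)$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_k$.

**Assumption 3.1.** The input is $x=\Lambda(\xi)$, where $\xi$ is a standard Gaussian vector and $\Lambda$ is odd and $C$-Lipschitz. The covariance $\Sigma$ of $x$ has trace $d$, and its ESD tends to $\rho_\Sigma$. The joint law of $x$ and $y$ is otherwise arbitrary, subject to $\mathbb E|y|^p\le C$ for some $p>2$.

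**Learning.** The network is $f_W(x)=F(Wx/\sqrt d)$, with a trained layer $W\in\mathbb R^{h\times d}$ and a frozen head $F$. Training starts at $W_0$, and $f_0=f_{W_0}$. We condition on $W_0$ and $F$, which are independent of the training set. Put
$$\delta(x)=\nabla F(W_0x/\sqrt d),\qquad \bar\delta=\mathbb E\,\delta(x),\qquad \Gamma=h\operatorname{Cov}\delta(x).$$

**Assumption 3.2.** We have $\|W_0\|\le C\sqrt d$, and $F$ is odd and $C^1$ with $\|\nabla F\|\le C$. There is a set $\mathcal G=-\mathcal G$ containing $W_0x/\sqrt d$ with probability at least $1-d^{-2}$, such that
$$\|\nabla F(g')-\nabla F(g)\|\le\kappa\|g'-g\|\quad(g\in\mathcal G,\ g'\in\mathbb R^h),\qquad \kappa=(\log d)^C/\sqrt d .$$
Moreover $\|\bar\delta\|\to\mu$. The ESD of $\Gamma$ tends to a law $\rho_\Gamma$ with an exponential moment and mean $\nu>0$, and $\operatorname{tr}\Gamma/h\to\nu$.

**Discussion.** The main example is the *standard model* of Kothapalli et al. (2025). There $x\sim\mathcal N(0,I_d)$, $F(g)=a^\top\sigma(g)/\sqrt h$, $\sigma=\tanh$, and $W_0,a$ have independent $\mathcal N(0,1)$ entries. With $z\sim\mathcal N(0,1)$,
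$$\mu=\mathbb E\sigma'(z),\qquad \nu=\operatorname{Var}\sigma'(z),\qquad \rho_\Gamma=\operatorname{law}(\nu z^2).\tag{1}$$
The assumptions also allow a pre-trained $W_0$, frozen layers below it (through $\Lambda$), and frozen layers above it whose back-propagated signals are delocalized. Appendix D checks these cases.

### 3.1 Training Procedure

Let
$$\mathcal L(W)=\frac1n\sum_k\ell(y_k,f_W(x_k))+\frac{\lambda}{2d}\|W-W_0\|_F^2 .$$
Write $\delta_k=\delta(x_k)$, and let $K_{kl}=(\delta_k^\top\delta_l)(x_k^\top x_l)/n$ be the initial tangent kernel. We consider two settings.

**Regression.** Here $\ell(y,u)=(y-u)^2/2$ and $\lambda=0$. We run full-batch `GD` with any stable learning rate, meaning that $\eta>0$ and $\eta\|K\|\le(2-c)d$ w.h.p. Lemma A.2 shows that w.h.p. the iterates converge to an interpolating matrix, which we call $W$.

**Classification.** Here $y\in\{\pm1\}$, $\ell(y,u)=\log(1+e^{-yu})$, and $\lambda>0$ is fixed. We let $W$ be any point with $\|\nabla\mathcal L(W)\|_F=o_{\mathbb P}(d^{-1/2})$, where $d^{-1/2}$ is the scale of the initial gradient. It may be found by `GD`, `SGD` or `Adam`, with any schedule.

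### 3.2 Spectral and Generalization Metrics

Let $\Delta=W-W_0$, and let $\rho_\Delta$ be the ESD of $\frac nd\Delta^\top\Delta$. Define the label-free baseline $\rho_0$ and the transform $\mathcal F$ by
$$\rho_0=\rho_\Sigma\boxtimes\pi_\phi[\rho_\Gamma],\qquad \mathcal F(P)=\rho_0\boxtimes\pi_\psi[P].$$
Set $\tau=\nu/\psi$.

For a fresh pair $(x,y)$, the *test score* $S$ is the residual $y-f_W(x)$ in regression and the margin $yf_W(x)$ in classification. Laws and moments of $S$ are always conditional on $W$.

## 4 The Spectrum Determines the Test Loss

### 4.1 Factorization of the ESD

For $b>0$ define
$$Z_b(m)=\begin{cases}m^2/b^2&\text{in regression},\\ T_b(m)^2/\lambda^2&\text{in classification},\end{cases}$$
where $T_b(m)$ is the unique $T\in(0,1)$ with $m=\log\frac{1-T}{T}-\frac{bT}{\lambda}$. Thus $T_b$ is a decreasing, softened indicator of an error.

Let $c(\zeta)=1$ in regression and $c(\zeta)=\lambda\sqrt\zeta\,(1-\lambda\sqrt\zeta)$ in classification. Given a law $P$ for $\zeta$, let $b(P)$ solve
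$$\psi b=\nu+\mu^2\int\frac{t\,\rho_\Sigma(dt)}{1+\mu^2\omega t},\qquad \omega=\mathbb E_P\frac{c(\zeta)}{\lambda+b\,c(\zeta)}.\tag{2}$$
The product $b\omega$ is nondecreasing in $b$. After division by $b$, the right side of the first equation is therefore strictly decreasing. So the solution is unique, continuous in $P$, and stable under $o(1)$ errors. In regression $\omega=1/b$, and the solution is a constant $b_*$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following hold in both settings.*

*(i) There is a random $b\in[\tau,\tau+\mu^2/\psi]$ such that $P=\operatorname{law}(Z_b(S))$ satisfies $b=b(P)+o_{\mathbb P}(1)$ and*
$$d_L\big(\rho_\Delta,\ \rho_\Sigma\boxtimes\pi_\phi[\rho_\Gamma]\boxtimes\pi_\psi[P]\big)\xrightarrow{\ \mathbb P\ }0 .\tag{3}$$

*(ii) Let $\hat P$ minimize $d_L(\mathcal F(\hat P),\rho_\Delta)$ to within $1/d$, over laws on $[0,\infty)$ in regression and on $(0,\lambda^{-2})$ in classification. Let $\hat\zeta\sim\hat P$. Then*
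$$d_L\big(\operatorname{law}(b_*^2\hat\zeta),\operatorname{law}(S^2)\big)\xrightarrow{\ \mathbb P\ }0\quad\text{in regression},$$
$$d_L\big(\operatorname{law}(Z_{b(\hat P)}^{-1}(\hat\zeta)),\operatorname{law}(S)\big)\xrightarrow{\ \mathbb P\ }0\quad\text{in classification}.$$

The three factors in (3) come from the inputs, the architecture and the test loss. Only the last depends on the labels. In the standard model, the estimator needs only the singular values of $\Delta$ and the numbers $n,d,h,\lambda$. In classification it recovers the margin distribution, and hence the test accuracy unless margins accumulate at zero.

Appendix A presents the proof, which has three steps. First, we write the update as a spike plus a weighted sum of rank-one matrices. Next, we identify the weights with leave-one-out scores. Finally, we compute the ESD of the sum uniformly over all weights.

**Corollary 4.2.** *In regression,*
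$$\mathbb E\,(y-f_W(x))^2=\frac{\psi b_*^2}{\nu}\cdot\frac1d\sum_{j\ge2}s_j(\Delta)^2+o_{\mathbb P}(1).$$
*In the standard model, $b_*$ is the positive root of $\psi b=\nu+\mu^2b/(b+\mu^2)$.*

### 4.2 One Large Step

A related identity holds for the weights themselves in the feature-learning regime. Consider the mean-field version of the standard model: $f(x)=h^{-1}a^\top\sigma(Wx)$, with $a_i\sim\mathcal N(0,1)$ and $[W_0]_{ij}\sim\mathcal N(0,1/d)$. Let $y=\sigma_*(\beta^\top x)+\varepsilon$, where $\|\beta\|=1$, the link $\sigma_*$ is fixed and Lipschitz, $\varepsilon$ is independent Gaussian noise of fixed variance, and $\mathbb Ey^2>0$.

Let $W_1$ be the result of one `GD` step on the squared loss. Let $\texttt{sim}(W_1,\beta)$ be the absolute inner product of $\beta$ with the top right singular vector of $W_1$.

**Theorem 4.3.** *If $\eta/\sqrt h\to\infty$, which includes the feature-learning scale $\eta\asymp h$, then*
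$$\texttt{sim}(W_1,\beta)^2=1-\frac{\mu^2}{\nu}\cdot\frac{\sum_{j\ge2}s_j(W_1)^2-h}{s_1(W_1)^2}+o_{\mathbb P}(1).$$

Appendix B presents the proof. The formula does not use $W_0$, $\eta$, $n$, the link or the noise level. The mass added to the bulk measures the statistical error of the spike.

## 5 Heavy Tails and Generalization

### 5.1 The Tail Counts Hard Examples

**Proposition 5.1.** *For each $\epsilon\in(0,1)$ there are $c,C,p_0>0$, depending only on $\epsilon,\psi,\phi,\rho_\Sigma,\rho_\Gamma$, with the following property. For every $\zeta\ge0$ and $t>0$, the law $\rho=\mathcal F(\operatorname{law}\zeta)$ satisfies*
$$\rho\big([(1-\epsilon)t,\infty)\big)\ge\min\{p_0,\ \psi\,\mathbb P(\tau\zeta>t)\},$$
$$\rho\big(((1+\epsilon)t,\infty)\big)\le\psi\,\mathbb P(\tau\zeta>t)+Ce^{-ct/\mathbb E\zeta}.$$

Up to the exponential term, the number of eigenvalues above a level $t$ in the tail is about $n\,\mathbb P(\tau Z_b(S)>t)$. This is the expected number of hard examples in a test set of size $n$.

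**Corollary 5.2.** *In regression, suppose that $\operatorname{law}(S^2)$ converges in probability to a fixed law $Q$. Then $\rho_\Delta$ converges in probability to a law $\rho$, and for all $\gamma,c_0>0$, as $t\to\infty$,*
$$Q((t,\infty))\sim c_0t^{-\gamma}\iff\rho((t,\infty))\sim c_0\psi(\tau/b_*^2)^\gamma t^{-\gamma}.$$
*If $y$ is uniformly sub-Gaussian, as for a Lipschitz teacher with Gaussian noise, then $\rho((t,\infty))\le Ce^{-ct}$.*

For the squared loss, a power law thus signals rare, large test errors. The average test loss is carried by the mass of the bulk.

### 5.2 Impact on Generalization

The logistic loss behaves differently because $Z_b$ is bounded. The ESD can be spread out relative to its mean only if most examples have become easy.

For a law $\rho$, let $\operatorname{disp}(\rho)$ be its variance divided by its squared mean. With $P$ from Theorem 4.1, define the scale-free *heaviness* and the *test margin error* by
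$$\mathcal H=\operatorname{disp}(\mathcal F(P))-\operatorname{disp}(\rho_0),\qquad q=\mathbb P\big(yf_W(x)\le1\big).$$
By Proposition 5.1, $\mathcal F(P)$ has uniformly exponential tails here. Its first two moments can therefore be read from $\rho_\Delta$, to any accuracy, after truncating the eigenvalues at a large constant.

**Theorem 5.3.** *In classification, let $M=4+(\nu+\mu^2)/(\psi\lambda)$.*

*(i) Heaviness is sufficient: $\ q\le M^2/(\psi\mathcal H)$.*

*(ii) Heaviness is necessary: if $x$ is Gaussian and $F$ is the head of the standard model, then w.h.p. $\ q\ge1/(2M^4\psi\mathcal H)$.*

Both parts hold for every teacher. Appendix C presents the proofs for this section.

**Remark.** The theorem has content because $q$ can be arbitrarily small while $M$ and $\rho_0$ stay fixed. In the standard model, replace the input covariance by $\Sigma\propto I+L^2\beta\beta^\top$, with $\|\beta\|=1$, and take $y=\operatorname{sign}(\beta^\top x)$. Appendix C shows that $q\to0$, and so $\mathcal H\to\infty$, as $d\to\infty$ and then $L\to\infty$. Arbitrarily heavy spectra thus arise from Gaussian data without gradient noise.

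## 6 Conclusion

For a trained layer at linear width, the spectrum of the update records the distribution of the test loss. This gives a setting in which generalization can provably be estimated from weights. The meaning of a heavy spectrum depends on the loss. Under the logistic loss it shows that few examples remain hard. Under the squared loss, a power law reflects a power law in the test errors.

## References

- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. *NeurIPS*, 2022.
- H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42, 1993.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields* 143, 2009.
- B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264, 2006.
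- Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938, 2024.
- L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882, 2025.
- N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.
- N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields* 170, 2018.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5, 2000.
- L. Hodgkinson, Z. Wang, M. Mahoney. Models of heavy-tailed mechanistic universality. arXiv:2506.03470, 2025.
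- T. Jaakkola, D. Haussler. Probabilistic kernel regression models. *AISTATS*, 1999.
- V. Kothapalli, T. Pang, S. Deng, Z. Liu, Y. Yang. From spikes to heavy tails: Unveiling the spectral evolution of neural networks. *TMLR*, 2025. arXiv:2406.04657.
- Z. Liu. A full Adam theorem for spectral heavy-tail onset. arXiv:2609.12996, 2026.
- N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.
- C. Louart, R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.
- V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.
- C. Martin, M. Mahoney. Implicit self-regularization in deep neural networks. *JMLR* 22, 2021.
- C. Martin, T. Peng, M. Mahoney. Predicting trends in the quality of state-of-the-art neural networks without access to training or testing data. *Nat. Commun.* 12, 2021.
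- B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767, 2026.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.* 50, 2022.
- P. Patil, A. Rinaldo, R. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*, 2022.
- K. Rahnama Rad, A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82, 2020.
- Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. *NeurIPS*, 2023.
- J. Wilson, C. van der Heide, L. Hodgkinson, Z. Wang, F. Roosta, M. Mahoney. Why heavy-tailed weight spectra predict model quality. arXiv:2610.13123, 2026.

## A Proofs of Theorem 4.1 and Corollary 4.2

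**Conventions.** The symbol $\mathrm{pl}$ denotes a power of $\log d$ that may change from line to line. We give $\mathbb R^n$ the inner product $\langle z,z'\rangle_n=z^\top z'/n$. Inside finite-dimensional identities, $\mu$ and $\tau$ stand for $\|\bar\delta\|$ and $d\operatorname{tr}\Gamma/(nh)$, which converge to them.

We use the following standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-t^2/2L^2}$. The Poincaré inequality $\operatorname{Var}\Phi\le\mathbb E\|\nabla\Phi\|^2$ holds.
- Singular values are $1$-Lipschitz from the Frobenius norm to $\ell_2$. A perturbation of rank $r$ moves their distribution function by at most $r/d$.
- If $A,B\succeq0$ are independent with convergent ESDs, and $B$ is orthogonally invariant, then the ESD of $A^{1/2}BA^{1/2}$ tends to the $\boxtimes$-product of the limits (Collins & Śniady, 2006; unbounded spectra follow by truncation).
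- On laws on $[0,\infty)$, the operation $\boxtimes$ is weakly continuous. The $S$-transform is multiplicative and determines the law, so any factor other than the point mass at zero can be cancelled (Bercovici & Voiculescu, 1993).

Extend $\nabla F|_{\mathcal G}$ to a $\kappa$-Lipschitz map by Kirszbraun's theorem, symmetrize it, and project it onto a ball of radius $C$. We redefine $\delta$ with this even, bounded extension. W.h.p. no $\delta_k$ changes, and the limits in Assumption 3.2 are unaffected.

Set $u=\sqrt h(\delta(x)-\bar\delta)$. It is a centered, even, $\mathrm{pl}$-Lipschitz function of $\xi$ with covariance $\Gamma$, and $\|u\|\le C\sqrt h$. Since $x$ is odd in $\xi$,
$$\mathbb E\,ux^\top=0.\tag{4}$$
Gaussian concentration and a net argument give, w.h.p.,
$$\|X\|\le C\sqrt n,\qquad\|[u_1,\dots,u_n]\|\le\mathrm{pl}\sqrt n.\tag{5}$$
Also, w.h.p. and uniformly in $k$, the quantities $\|x_k\|^2/d$, $\|u_k\|^2/h$ and $\bar\delta^\top u_k/\sqrt h$ are within $\mathrm{pl}/\sqrt d$ of their means. The function $f_0$ is odd and $C$-Lipschitz in $\xi$, hence sub-Gaussian.

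### A.1 The Tangent Kernel

Use the coordinate $U=(W-W_0)/\sqrt d$, and write $f(U)\in\mathbb R^n$ for the training predictions. Their Jacobian is $J_U$, and $J=J_0$. Thus $(JV)_k=\delta_k^\top Vx_k$, $K=JJ^*$, and
$$J^*\alpha=\bar\delta\,\Big(\frac{X^\top\alpha}{n}\Big)^{\!\top}+\frac{Y(\alpha)}{\sqrt n},\qquad Y(\alpha)=\frac1{\sqrt{nh}}\sum_k\alpha_ku_kx_k^\top.\tag{6}$$
By (5), $\|Y(\alpha)\|\le\mathrm{pl}\|\alpha\|_\infty$ and $\frac1n\sum_k\|Vx_k\|^2\le C\|V\|_F^2$. Assumption 3.2 and Cauchy–Schwarz then give, for all $U$ and $r$,
$$\|J_U\|\le C,\qquad\|J_U-J\|\le C\kappa\max_k\|Ux_k\|,\qquad\|(J_U-J)^*r\|_F\le C\kappa\|r\|_\infty\|U\|_F,\tag{7}$$
$$|f(U)_k-f(0)_k-(JU)_k|\le\kappa\|Ux_k\|^2.\tag{8}$$

**Lemma A.1.** *Let $\bar K=\mu^2XX^\top/n+\tau I$. W.h.p., $\|K-\bar K\|\le d^{-1/5}$ and*
$$\big|\,\|Y(\alpha)\|_F^2/n-\tau\|\alpha\|_n^2\,\big|\le d^{-1/5}\|\alpha\|_n^2\quad\text{for all }\alpha .$$
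*Moreover, for a fresh $x$ and uniformly over $\|U\|_F\le C$,*
$$\mathbb E\,|f_W(x)-f_0(x)-\bar\delta^\top Ux|^2\to0.\tag{9}$$

**Proof.** By (4) and the Poincaré inequality, every fixed $V$ satisfies
$$\mathbb E(u^\top Vx)^2\le\mathrm{pl}\,\mathbb E\big(\|Vx\|^2+\|V^\top u\|^2\big)\le\mathrm{pl}\|V\|_F^2.\tag{10}$$
So $\vartheta=u\otimes x/\sqrt{nh}$ is centered, and its covariance $\Theta$ has $\|\Theta\|\le\mathrm{pl}/d^2$ and $\operatorname{tr}\Theta\le C$.

Let $K^\perp$ be the Gram matrix of the $\vartheta_k$, so that $\|Y(\alpha)\|_F^2/n=\langle\alpha,K^\perp\alpha\rangle_n$. Its diagonal entries are $\tau+O(\mathrm{pl}/\sqrt d)$. Let $N$ be its off-diagonal part. In $\mathbb E\operatorname{tr}N^4$, each term with four distinct indices equals $\operatorname{tr}\Theta^4\le\mathrm{pl}/d^6$. Each of the $O(n^3)$ other terms is at most $\mathbb EN_{12}^4\le\mathrm{pl}/d^4$, since $u_1^\top u_2$ and $x_1^\top x_2$ have $L^8$ norms at most $\mathrm{pl}\sqrt d$. Hence $\mathbb E\operatorname{tr}N^4\le\mathrm{pl}/d$ and $\|N\|=o_{\mathbb P}(d^{-1/5})$.

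With $E=\operatorname{diag}(\bar\delta^\top u_k/\sqrt h)$ we have
$$K=\mu^2XX^\top/n+(EXX^\top+XX^\top E)/n+K^\perp .$$
As $\|E\|\le\mathrm{pl}/\sqrt d$, the first two claims follow.

For (9), the error is at most $\kappa\|Ux\|^2+|u^\top Ux|/\sqrt h$ on $\mathcal G$, and at most $C\|Ux\|$ off it. Apply (10) and $\mathbb E\|Ux\|^4\le C\|U\|_F^4$. ∎

### A.2 The Trained Weights

For $b>0$, let $A_b(y,w)$ be the unique root $\alpha$ of $\lambda\alpha+\ell'(y,w+b\alpha)=0$. Primes denote derivatives in the second argument. Then $A_b^2$ is $Z_b$ evaluated at the score of the prediction $w$, and
$$-\partial_wA_b=\frac{\ell''}{\lambda+b\ell''}\in[0,1/b].$$
In regression $A_b=(y-w)/b$. In classification $A_b$, $\partial_bA_b$ and $\partial_w^2A_b$ are bounded for $b$ in compact subsets of $(0,\infty)$.

Put $w_k=f_0(x_k)$ and
$$\Psi(v)=v-\frac{\mu^2}{n}\sum_kA_\tau(y_k,w_k+x_k^\top v)\,x_k .$$
This is the gradient of a $1$-strongly convex function. It has a unique zero $v$, and $\|v-v'\|\le\|\Psi(v')\|$ for all $v'$. Define $\alpha_k=A_\tau(y_k,w_k+x_k^\top v)$. Then $v=\mu^2X^\top\alpha/n$, and
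$$\lambda\alpha+\ell'(y,w+\bar K\alpha)=0.\tag{11}$$
Taking $v'=0$ shows that $\|v\|$ and $\|\alpha\|_n$ are at most $C$ w.h.p.

**Lemma A.2.** *In regression, `GD` converges to zero training loss w.h.p. In both settings, $\|U-J^*\alpha\|_F=o_{\mathbb P}(1)$.*

**Proof for classification.** Let $\alpha'=-\ell'(y,f(U))/\lambda$, which has bounded entries. Approximate stationarity says that $U=J_U^*\alpha'+o_{\mathbb P}(1)$. By (7), $\|U\|_F\le C$ w.h.p. and $U=J^*\alpha'+o_{\mathbb P}(1)$.

The average over $k$ of (8) is $O(\kappa)$, and $\ell'$ is bounded and Lipschitz. With Lemma A.1, this shows that $\alpha'$ solves (11) up to $o_{\mathbb P}(1)$ in $\|\cdot\|_n$. Subtract (11) and take the inner product with $\bar K(\alpha'-\alpha)$. Since $\ell'$ is increasing,
$$\lambda\tau\|\alpha'-\alpha\|_n^2\le o_{\mathbb P}(1)\|\alpha'-\alpha\|_n .$$

**Proof for regression.** Put $\bar\eta=\eta/d$ and $r_0=y-w$. The iteration is $U_{t+1}=U_t+\bar\eta J_{U_t}^*(y-f(U_t))$. We compare it with
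$$\bar r_t=(I-\bar\eta\bar K)^tr_0,\qquad\alpha^t=\bar\eta\sum_{t'<t}\bar r_{t'},\qquad\bar U_t=J^*\alpha^t .$$
Stability and $\bar K\succeq\tau I$ give $\bar\eta\le C$ and $\|I-\bar\eta\bar K\|\le1-c\bar\eta$. Hence $\|\bar r_t\|_n+\|\alpha^t-\alpha\|_n\le Ce^{-c\bar\eta t}$.

Choose a negative power $\varrho$ of $\log d$ with $\kappa\sqrt d\,\varrho\to0$. Then choose $t_*$ with $\bar\eta t_*=O(\log\log d)$ such that the preceding bound at $t_*$ is below $\varrho^2$.

*Step 1: the linear trajectory is delocalized.* Fix $0<\epsilon<\min\{1/5,\,1/2-1/p\}$, so that $\|r_0\|_\infty\le d^{1/2-\epsilon}$ w.h.p. Let $v_j=(X^\top X/n)^{j-1}X^\top r_0/n$, and let $v_j^{(k)}$ be the same vector with example $k$ removed.

We have $\|v_j^{(k)}\|\le C^j$. By independence and a union bound, w.h.p. $|x_k^\top v_j^{(k)}|\le C^j\log d$ for all $j,k$, after enlarging $C$. Also $v_1-v_1^{(k)}=r_{0k}x_k/n$ and
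$$v_{j+1}-v_{j+1}^{(k)}=\frac{X^\top X}{n}\big(v_j-v_j^{(k)}\big)+\frac{x_kx_k^\top v_j^{(k)}}{n}.$$
Induction gives $\|(XX^\top/n)^jr_0\|_\infty=\|Xv_j\|_\infty\le C^jd^{1/2-\epsilon}$.

Expand the powers of $I-\bar\eta\bar K$ and use $(1+C\bar\eta)^{t_*}\le\mathrm{pl}$. For $t\le t_*$, the vectors $\bar r_t$, $\alpha^t$ and $XX^\top\alpha^t/n$ then have sup norm at most $\mathrm{pl}\,d^{1/2-\epsilon}$. By (6),
$$\max_k\|\bar U_tx_k\|\le\mathrm{pl}\,d^{1/2-\epsilon}.\tag{12}$$

*Step 2: comparison up to $t_*$.* Let $e_t=\|U_t-\bar U_t\|_F$. By (8), (12) and Lemma A.1, $\|y-f(\bar U_t)-\bar r_t\|_n\le\mathrm{pl}\,d^{-\epsilon}$. The two update directions differ by
$$J_{U_t}^*\big(y-f(U_t)-\bar r_t\big)+(J_{U_t}-J)^*\bar r_t .$$
So (7) gives $e_{t+1}\le(1+C\bar\eta)e_t+\bar\eta\,\mathrm{pl}\,d^{-\epsilon}$ as long as $e_t\le1$. Therefore $e_{t_*}\le\mathrm{pl}\,d^{-\epsilon}$, and the residual at $t_*$ is at most $2\varrho^2$.

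*Step 3: convergence.* On the Frobenius ball of radius $\varrho$ around $\bar U_{t_*}$, (7) and (12) give $\|J_U-J\|=o(1)$. A step inside this ball multiplies the residual by $I-\bar\eta(\bar K+o(1))$, whose norm is at most $1-c\bar\eta/2$. Each step has length at most $C\bar\eta$ times the residual. By induction the remaining path has length $O(\varrho^2)$, stays in the ball, and converges to an interpolating point. ∎

By (6), $U^\top\bar\delta=v+X^\top E\alpha/n+o_{\mathbb P}(1)=v+o_{\mathbb P}(1)$. Thus (9) yields
$$\mathbb E\,|f_W(x)-f_0(x)-x^\top v|^2=o_{\mathbb P}(1).\tag{13}$$
W.h.p. $f_W$ is odd and $C$-Lipschitz in $\xi$. In particular $\mathbb E|S|^p\le C$, so the laws of $S$ are tight.

### A.3 Leave-One-Out Scores

Let $\Psi^{(k)}$ be $\Psi$ without its $k$-th term, and let $v^{(k)}$ be its zero. Put $\hat f_k=w_k+x_k^\top v^{(k)}$, and let $S_k$ be the score of this prediction on $y_k$.

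**Lemma A.3.** *There is a random $b\in[\tau,\tau+\mu^2/\psi]$ such that:*

*(a) $\|\alpha-A_b(y,\hat f)\|_n=o_{\mathbb P}(1)$;*

*(b) $b$ solves (2) up to $o_{\mathbb P}(1)$, with $P$ the empirical law of the $\alpha_k^2$;*

*(c) the empirical law of the $S_k$ is within Lévy distance $o_{\mathbb P}(1)$ of $\operatorname{law}(S)$.*

**Proof of (a).** Let $D_j=-\partial_wA_\tau(y_j,w_j+x_j^\top v)$, and define
$$H=\nabla\Psi(v)=I+\frac{\mu^2}{n}\sum_jD_jx_jx_j^\top,\qquad H_k=\nabla\Psi^{(k)}(v^{(k)}).$$
The matrix $H_k\succeq I$ is independent of example $k$. Set
$$\chi_k=\frac{\mu^2}{n}x_k^\top H_k^{-1}x_k,\qquad\tilde\alpha_k=A_{\tau+\chi_k}(y_k,\hat f_k),\qquad\tilde v=v^{(k)}+\frac{\mu^2\tilde\alpha_k}{n}H_k^{-1}x_k .$$
The definition of $A_b$ gives $A_\tau(y_k,w_k+x_k^\top\tilde v)=\tilde\alpha_k$. So the $k$-th term of $\Psi(\tilde v)$ cancels the linear Taylor term of $\Psi^{(k)}$ at $v^{(k)}$, and $\Psi(\tilde v)$ is the Taylor remainder.

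In regression this remainder is zero. In classification, independence gives $\max_{j\ne k}|x_j^\top(\tilde v-v^{(k)})|\le\mathrm{pl}/\sqrt d$ w.h.p., so by (5) the remainder has norm at most $\mathrm{pl}/d$. In both cases $\|v-\tilde v\|\le\mathrm{pl}/d$.

It follows that, uniformly in $k$,
$$\alpha_k=\tilde\alpha_k+o_{\mathbb P}(1),\qquad\|H-\mu^2D_kx_kx_k^\top/n-H_k\|=o_{\mathbb P}(1).\tag{14}$$
For the second estimate, the $D_j$ are constant in regression and change by at most $\mathrm{pl}/\sqrt d$ in classification.

For a bounded matrix $B$ independent of $x_k$,
$$|x_k^\top Bx_k-\operatorname{tr}B\Sigma|\le\mathrm{pl}\sqrt d\quad\text{with probability }1-O(d^{-10}).\tag{15}$$
To see this, write the symmetric part of $B$ as $B_+-B_-$ and apply Gaussian concentration to $\|B_\pm^{1/2}x_k\|$.

A rank-one change of $H$ moves $\operatorname{tr}\Sigma H^{-1}$ by $O(1)$. Hence (14) and (15) give $\chi_k=\chi+o_{\mathbb P}(1)$ uniformly, where $\chi=\mu^2\operatorname{tr}(\Sigma H^{-1})/n\le\mu^2d/n$. Take $b=\tau+\chi$, moved by $o(1)$ into the stated interval if needed.

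**Proof of (b).** Let $\omega=\frac1n\sum_kD_k/(1+\chi D_k)$. At the prediction $w_k+x_k^\top v+\tau\alpha_k$ we have $\ell''=c(\alpha_k^2)$. So
$$\frac{D_k}{1+\chi D_k}=\frac{c(\alpha_k^2)}{\lambda+(\tau+\chi)c(\alpha_k^2)},$$
and $\omega$ is the quantity in (2). With $\bar H=I+\mu^2\omega\Sigma$ and $B=\Sigma\bar H^{-1}$,
$$\frac1n\operatorname{tr}\Sigma(\bar H^{-1}-H^{-1})=\frac{\mu^2}{n}\sum_kD_k\frac{x_k^\top H^{-1}Bx_k}{n}-\mu^2\omega\frac{\operatorname{tr}H^{-1}B\Sigma}{n}.$$
The matrix $B$ depends on the data only through $\omega\in[0,1/\tau]$, so (15) applies after a union bound over a $1/d$-net of this interval. Together with the Sherman–Morrison formula and (14), it gives
$$\frac{x_k^\top H^{-1}Bx_k}{n}=\frac{\operatorname{tr}(H^{-1}B\Sigma)/n}{1+\chi D_k}+o_{\mathbb P}(1)$$
uniformly in $k$. The two terms above cancel, so $\chi=\mu^2\operatorname{tr}(\Sigma\bar H^{-1})/n+o_{\mathbb P}(1)$. This is (2).

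**Proof of (c).** Let $\Phi$ be bounded and Lipschitz. Let $\bar\Phi(v')$ be the mean of $\Phi$ at the test score of the predictor $f_0(x)+x^\top v'$. It is Lipschitz in $v'$. Put $N_k=\Phi(S_k)-\bar\Phi(v^{(k)})$.

Let $v^{(12)}$ omit examples 1 and 2. Then $\|v^{(1)}-v^{(12)}\|\le\|\Psi^{(1)}(v^{(12)})\|=O_{\mathbb P}(n^{-1/2})$, and this difference is independent of $x_1$. The same holds with the indices exchanged. Replacing $v^{(1)}$ and $v^{(2)}$ by $v^{(12)}$ thus changes $N_1$ and $N_2$ by $o_{\mathbb P}(1)$. After the replacement, they are independent and centered given the other examples.

Hence $\mathbb EN_1N_2\to0$, and by exchangeability $\frac1n\sum_kN_k\to0$ in $L^2$. Finally, $\|v-v^{(k)}\|\le\|\Psi^{(k)}(v)\|\le C|\alpha_k|/\sqrt n$. Thus $\frac1n\sum_k\Phi(S_k)=\bar\Phi(v)+o_{\mathbb P}(1)$, and (13) completes the proof. ∎

### A.4 A Spectral Law That Is Uniform in the Coefficients

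**Lemma A.4.** *Write $P_z$ for the empirical law of $z_1^2,\dots,z_n^2$. For every fixed $R$,*
$$\sup_{z\in[-R,R]^n}d_L\big(\operatorname{ESD}(Y(z)^\top Y(z)),\ \mathcal F(P_z)\big)\xrightarrow{\ \mathbb P\ }0 .$$

**Proof.** *Step 1: the Gaussian model.* Fix a deterministic sequence $z$ with $P_z\to P$. Suppose first that $u_k\sim\mathcal N(0,\Gamma)$ and $x_k\sim\mathcal N(0,\Sigma)$ are all independent. Conditioning on the $x_k$ shows that $Y^\top Y$ has the law of
$$\Sigma^{1/2}Q^{1/2}\,\frac{G^\top\Gamma G}{h}\,Q^{1/2}\Sigma^{1/2},\qquad Q=\frac1n\sum_kz_k^2g_kg_k^\top,$$
with $G\in\mathbb R^{h\times d}$ and $g_k\in\mathbb R^d$ standard Gaussian. The matrices $Q$ and $G^\top\Gamma G$ are independent and orthogonally invariant. Hence the ESD tends to $\mathcal F(P)$.

*Step 2: replacement.* We replace the pairs $(u_k,x_k)$ by Gaussian pairs one at a time. By (4), their joint covariances agree. Write
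$$\mathbf Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}=\sum_kV_k\Omega_kV_k^\top,\qquad V_k=\begin{pmatrix}u_k&0\\0&x_k\end{pmatrix},\qquad\Omega_k=\frac{z_k}{\sqrt{nh}}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Fix a non-real spectral parameter. Let $\mathcal R$ and $\mathcal R_k$ be the resolvents with and without the $k$-th term. The Woodbury identity gives
$$\operatorname{tr}\mathcal R-\operatorname{tr}\mathcal R_k=-\operatorname{tr}(\mathsf A^{-1}\mathsf B),\qquad\mathsf A=I_2+\Omega_kV_k^\top\mathcal R_kV_k,\quad\mathsf B=\Omega_kV_k^\top\mathcal R_k^2V_k .$$
Also $\mathsf A^{-1}=I_2-\Omega_kV_k^\top\mathcal RV_k$, so $\mathsf A^{-1}$ and $\mathsf B$ have bounded moments of all orders.

Given $\mathcal R_k$, the Poincaré inequality bounds the variances of the entries of $\mathsf A$ and $\mathsf B$ by $\mathrm{pl}/d$. Their means depend only on the covariance of $(u_k,x_k)$. Let $\mathsf A',\mathsf B'$ be the Gaussian versions. Then
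$$\mathsf A^{-1}\mathsf B-\mathsf A'^{-1}\mathsf B'=\mathsf A^{-1}(\mathsf B-\mathsf B')+\mathsf A^{-1}(\mathsf A'-\mathsf A)\mathsf A'^{-1}\mathsf B'$$
has expected norm at most $\mathrm{pl}/\sqrt d$. The $n$ replacements therefore change $\mathbb E\operatorname{tr}\mathcal R/d$ by $o(1)$.

So the expected ESD tends to $\mathcal F(P)$. The laws on $[0,R^2]$ form a compact set, so the approximation of the expected ESD by $\mathcal F(P_z)$ is uniform in $z$.

*Step 3: a union bound.* For a compactly supported Lipschitz $\Phi$, let $I_z=\frac1d\sum_{j\le d}\Phi(s_j(Y(z)))$. On the event (5), which does not depend on $z$, this is a $(\mathrm{pl}/d)$-Lipschitz function of $(\xi_1,\dots,\xi_n)$. Extend it from that event to a bounded function with the same Lipschitz constant. The extension has mean $\mathbb EI_z+o(1)$, and deviates from its mean by $t$ with probability at most $2\exp(-t^2d^2/\mathrm{pl})$.

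A $1/d$-net of $[-R,R]^n$ in the sup norm has $e^{O(d\log d)}$ points. On (5), moving $z$ to the net changes $Y(z)$ by at most $\mathrm{pl}/d$ in norm. A union bound gives $\sup_z|I_z-\mathbb EI_z|=o_{\mathbb P}(1)$. The laws $\mathcal F(P_z)$ are tight, so this proves the lemma. ∎

### A.5 Conclusion of the Proofs

**Theorem 4.1(i).** The law $\rho_\Delta$ is the ESD of $nU^\top U$. By Lemma A.2 and (6), $\sqrt n\,U$ differs from $Y(\alpha)$ by a rank-one matrix and a matrix of Frobenius norm $o_{\mathbb P}(\sqrt d)$. Neither affects the ESD asymptotically.

Setting to zero the $\alpha_k$ with $|\alpha_k|>R$ is a perturbation of rank at most $Cn/R^2$. Apply Lemma A.4 and let $R\to\infty$, using uniform continuity of $\mathcal F$ on tight sets. This gives $d_L(\rho_\Delta,\mathcal F(P_\alpha))\to0$ in probability.

The function $Z_b(m)$ is jointly continuous, so Lemma A.3(a,c) gives $d_L(P_\alpha,\operatorname{law}Z_b(S))\to0$ in probability. This proves (3), and Lemma A.3(b) gives $b=b(P)+o_{\mathbb P}(1)$. ∎

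**Theorem 4.1(ii).** The map $\mathcal F$ is injective. Indeed, $\rho_0$ has mean $\nu>0$ and can be cancelled, which gives $\pi_\psi[P]$. Passing from the $d\times d$ matrix to its $n\times n$ Gram matrix gives the $\boxtimes$-product of $P$ with a Marchenko–Pastur law, and that law can also be cancelled.

By (3) and the definition of $\hat P$, we have $d_L(\mathcal F(\hat P),\mathcal F(P))\to0$ in probability. The laws $\mathcal F(\hat P)$ are therefore tight. The lower bound of Proposition 5.1, whose proof does not use this theorem, shows that the laws $\hat P$ are tight too.

Along any subsequence on which the errors vanish almost surely, continuity and injectivity force $\hat P$ and $P$ to have the same limit points. Hence $d_L(\hat P,P)\to0$ and $b(\hat P)-b\to0$ in probability. This proves the claim for regression.

In classification, tightness of $\operatorname{law}(S)$ puts every limit of $P$ on the open interval $(0,\lambda^{-2})$. There $Z_b^{-1}$ is jointly continuous in $b$ and its argument, and the claim follows. ∎

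**Corollary 4.2.** W.h.p. all $\|v^{(k)}\|\le C$. By independence, $\mathbb E[|S_k|^p;\|v^{(k)}\|\le C]\le C$, so $\frac1n\sum_k|S_k|^p=O_{\mathbb P}(1)$. Lemma A.3(c) thus extends to second moments.

In regression $\alpha_k=S_k/(\tau+\chi_k)$ exactly. Therefore $\|\alpha\|_n^2=\mathbb ES^2/b_*^2+o_{\mathbb P}(1)$ and $\|\alpha\|_\infty=O_{\mathbb P}(n^{1/p})$. The latter gives $\|Y(\alpha)\|^2=o_{\mathbb P}(n)$.

The sum $\frac1d\sum_{j\ge2}s_j(\Delta)^2$ is the squared Frobenius distance from $U$ to the matrices of rank at most one. By Lemma A.2 and (6), up to $o_{\mathbb P}(1)$ it lies between $(\|Y(\alpha)\|_F^2-2\|Y(\alpha)\|^2)/n$ and $\|Y(\alpha)\|_F^2/n$. By Lemma A.1, both equal $\tau\|\alpha\|_n^2+o_{\mathbb P}(1)$. ∎

## B Proof of Theorem 4.3

Let $J$ be the Jacobian of Appendix A for the standard model with weights $\sqrt d\,W_0$. Put $\theta=\eta/\sqrt h$ and $v=X^\top y/n$. Then $W_1=W_0+\theta J^*r$, where the initial residual satisfies $\|r-y\|_n=O_{\mathbb P}(h^{-1/2})$.

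Given the labels and $X\beta$, the component $v_\perp$ of $v$ orthogonal to $\beta$ is Gaussian, with variance $\|y\|_n^2/n$ per coordinate. So $\|v_\perp\|^2=\mathbb Ey^2/\psi+o_{\mathbb P}(1)$, and $\|v\|$ is bounded away from zero w.h.p.

We have $\|W_0\|=O_{\mathbb P}(1)$ and $\|Y(y)\|\le\mathrm{pl}$ w.h.p. By (6), $\|W_1/\theta-\bar\delta v^\top\|=o_{\mathbb P}(1)$. Therefore
$$s_1^2=\theta^2\big(\mu^2\|v\|^2+o_{\mathbb P}(1)\big),\qquad\texttt{sim}(W_1,\beta)^2=1-\frac{\mathbb Ey^2}{\psi\|v\|^2}+o_{\mathbb P}(1).$$

Next,
$$\|W_1\|_F^2=\|W_0\|_F^2+2\theta\langle JW_0,r\rangle_n+\theta^2\langle r,Kr\rangle_n .$$
The first term is $h+O_{\mathbb P}(1)$. With $g=W_0x_k$, the entry $(JW_0)_k=h^{-1/2}\sum_ia_i\sigma'(g_i)g_i$ has bounded second moment, as we see by averaging over $a$. So the second term is $O_{\mathbb P}(\theta)$. By Lemma A.1, the third is $\theta^2(\mu^2\|v\|^2+\tau\mathbb Ey^2+o_{\mathbb P}(1))$.

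Thus $\sum_{j\ge2}s_j^2-h=\theta^2(\nu\,\mathbb Ey^2/\psi+o_{\mathbb P}(1))$. Dividing by $s_1^2$ proves the theorem. ∎

## C Proofs for Section 5

**Proposition 5.1.** Realize $\rho$ as the limiting ESD of $Y^\top Y$, where
$$Y=\Gamma^{1/2}G_1N/\sqrt h,\qquad N=Z^{1/2}G_2\Sigma^{1/2}/\sqrt n .$$
Here $G_1,G_2$ are standard Gaussian, and $\Gamma,Z,\Sigma$ are diagonal matrices of quantiles of $\rho_\Gamma$, $\operatorname{law}(\zeta)$ and $\rho_\Sigma$.

We use the Chevet–Gordon inequalities (Gordon, 1985). For a standard Gaussian matrix $G$ with $k$ columns and a standard Gaussian vector $g$,
$$\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|,\qquad\mathbb E\min_{\|z\|=1}\|AGz\|\ge\mathbb E\|Ag\|-\|A\|\sqrt k .$$
Gaussian concentration makes the resulting bounds hold w.h.p., up to lower-order terms that we omit.

*Upper bound.* Set to zero the entries of $Z$ above $t/\tau$ and those of $\Gamma$ above a level $w$. The rank of this change, divided by $d$, is at most $\psi\mathbb P(\tau\zeta>t)+Ce^{-cw}$. Afterwards $\|N\|\le\sqrt{t/\nu}+C\sqrt{\mathbb E\zeta}$ and $\|N\|_F^2\le d\,\mathbb E\zeta$. Hence
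$$\|Y\|\le\sqrt\nu\,\|N\|+\sqrt{w/h}\,\|N\|_F\le\sqrt t+C\sqrt{(1+w)\mathbb E\zeta}.$$
Take $1+w=c\epsilon^2t/\mathbb E\zeta$ with $c$ small. If this makes $w$ negative, the claimed bound is trivial for large $C$.

*Lower bound.* The eigenvalues of $Y^\top Y$ have the law of those of $B^{1/2}N^\top NB^{1/2}$, where $B=G^\top\Gamma G/h$ is independent of $N$. Let $r=\min\{p_0,\psi\mathbb P(\tau\zeta>t)\}$, and keep only $rd$ rows of $N$ whose entry of $Z$ exceeds $t/\tau$. The second inequality gives
$$N^\top N\succeq\frac t\nu(1-C\sqrt r)^2\,\Pi$$
for a projection $\Pi$ of rank $rd$, independent of $B$.

Applied to $\Gamma$ truncated at $w$, the same inequality shows that the compression of $B$ to the range of $\Pi$ is at least $(\sqrt{\nu_w}-\sqrt{wr/\phi})^2$. Here $\nu_w=\int\min(s,w)\rho_\Gamma(ds)$. Choose $w$ large and then $p_0$ small. At least $rd$ eigenvalues then exceed $(1-\epsilon)t$. ∎

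**Corollary 5.2.** Theorem 4.1 gives convergence to $\rho=\mathcal F(\operatorname{law}\zeta)$, where $b_*^2\zeta\sim Q$ has finite mean. In Proposition 5.1, the exponential term is negligible against any power of $t$. Let $t\to\infty$ and then $\epsilon\to0$ to obtain both implications. If $y$ is sub-Gaussian, so is $S$, and the upper bound gives an exponential tail. ∎

**Theorem 5.3.** For laws of mean one, the second moments satisfy $m_2(\rho\boxtimes\rho')=m_2(\rho)+m_2(\rho')-1$. So $\operatorname{disp}$ is additive under $\boxtimes$. The law $\pi_\psi[P]$ has mean $\mathbb E\zeta$ and variance $\mathbb E\zeta^2/\psi$. With $T=T_b(S)$, this gives
$$\psi\mathcal H=\frac{\mathbb ET^4}{(\mathbb ET^2)^2}.\tag{16}$$

The defining equation of $T_b(m)$ reads $T=1/(1+e^{m+bT/\lambda})$. The logistic function has slope at most $1/4$ in absolute value, so $T_b(1)\ge\frac14-\frac{bT_b(1)}{4\lambda}$. Hence $T\ge1/M$ on $\{S\le1\}$.

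(i) Since $T\le1$, (16) gives $\psi\mathcal H\le1/\mathbb ET^2\le M^2/q$.

(ii) On $\{S>1\}$ we have $S=|f_W|$ and $T\le e^{-|f_W|}$. Thus
$$\mathbb ET^2\le q+\mathbb E\big[e^{-2|f_W|};\,|f_W|>1\big].$$
If $f_W$ were a centered Gaussian, the density of $|f_W|$ would be nonincreasing. The last term would then be at most $\frac12e^{-2}\,\mathbb P(|f_W|\le1)\le q/14$.

As a function of $\xi$, w.h.p. $f_W$ is centered, with gradient at most $C$ and Hessian at most $C\kappa$ in norm. Let $\varsigma^2\le C$ be its variance. By Chatterjee (2009, Theorem 2.2), its total variation distance from $\mathcal N(0,\varsigma^2)$ is at most
$$2\sqrt5\,(\mathbb E\|\nabla f_W\|^4)^{1/4}(\mathbb E\|\nabla^2f_W\|^4)^{1/4}/\varsigma^2\le C\kappa/\varsigma^2 .$$
This tends to zero if $\varsigma^2\ge\sqrt\kappa$. Otherwise $\mathbb P(|f_W|>1)\le\sqrt\kappa$.

In both cases $\mathbb ET^2\le\frac{15}{14}q+o(1)$, and $q\ge\mathbb P(|f_W|\le1)\ge c$. Since $\mathbb ET^4\ge q/M^4$, (16) proves the claim. ∎

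**The example in Section 5.2.** Put $T_k=\lambda|\alpha_k|$. Then $T_k=1/(1+e^{m_k})$, where $m_k=y_k(w_k+x_k^\top v)+\tau T_k/\lambda$, and
$$v=\frac{\mu^2}{\lambda n}\sum_kT_ky_kx_k .$$
Take the inner product with $v$ and use $T_km_k\le1$. This gives $\|v\|^2\le\mu^2(1+\|w\|_n)/\lambda$. Averaging over $a$ shows that $\mathbb E\|w\|_n^2\le1$ for every $L$.

The inner product with $\beta$ now gives $\frac1n\sum_kT_k|\beta^\top x_k|=O_{\mathbb P}(1)$, uniformly in $L$. Splitting at $|\beta^\top x_k|=\sqrt L$ yields $\frac1n\sum_kT_k=O_{\mathbb P}(L^{-1/2})$. By Lemma A.3, $q\le M\,\mathbb ET=O_{\mathbb P}(L^{-1/2})+o_{\mathbb P}(1)$. ∎

## D Networks That Satisfy the Assumptions

**The standard model.** We allow $x\sim\mathcal N(0,\Sigma)$ with any $\Sigma$ as in Assumption 3.1. Almost surely for large $d$, we have $\|W_0\|\le C\sqrt d$ and $\|a\|_\infty\le C\sqrt{\log d}$, and $\|a\|^2/h\to1$. So $\nabla F=a\odot\sigma'/\sqrt h$ is bounded and globally $\kappa$-Lipschitz.

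Given $W_0$, the coordinates of $g=W_0x/\sqrt d$ are Gaussian. Their variances are $1+O(\sqrt{\log d/d})$ and their correlations are $O(\sqrt{\log d/d})$. Since $\sigma'$ is even, its Hermite expansion has no linear term. Hence $\operatorname{Cov}(\sigma'(g_i),\sigma'(g_j))=O(\log d/d)$ for $i\ne j$. It follows that $\|\Gamma-\nu\operatorname{diag}(a_i^2)\|_F\le\mathrm{pl}$ and $\|\bar\delta\|\to\mathbb E\sigma'(z)$, which proves (1).

**Deeper networks.** A fixed number of frozen, bias-free tanh layers with bounded operator norms is an odd Lipschitz map. Such layers below $W$ can be absorbed into $\Lambda$.

For such layers above $W$, let $g_j$ be the preactivations, starting from $g$, and let $p_j=\partial F/\partial\sigma(g_j)$. Take $\mathcal G$ to be the set on which every $\|p_j\|_\infty\le\mathrm{pl}/\sqrt d$. For $g\in\mathcal G$ and any $g'$,
$$\|\sigma'(g_j')\odot p_j'-\sigma'(g_j)\odot p_j\|\le C\|p_j\|_\infty\|g'-g\|+\|p_j'-p_j\|.$$
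Backward induction gives the Lipschitz bound in Assumption 3.2. That assumption therefore holds whenever $\mathcal G$ has the required probability and the stated spectral limits exist.

## E Limitations and Future Work

Theorem 4.1 concerns the update of one layer at the end of training, so it requires the initial checkpoint. In its regime $\|\Delta\|_F^2=O_{\mathbb P}(d)$, and the limiting ESD of $W$ itself is that of $W_0$. The test loss is that of the trained network, without the ridge refit of the last layer used by Kothapalli et al. (2025). We prove consistency but give no convergence rates, and we report no experiments.

**Many large steps.** Our only feature-learning result is the one-step Theorem 4.3. We do not treat the multi-step, large-learning-rate runs in which Kothapalli et al. (2025) observe heavy tails in $W$. There the back-propagated signals change at order one, and it is open whether the spectrum still determines the test loss.

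**Activations that are not odd.** Symmetry enters mainly through (4), which makes the forward and backward signals uncorrelated. For ReLU-type activations they are correlated, so the factorization (3) would have to be modified.
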